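\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\MN}{\texttt{M-NAG}}
\newcommand{\MF}{\texttt{M-FISTA}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Linear Rates for Monotone Accelerated Algorithms\\ With and Without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone accelerated methods \MN{} and \MF{} of Beck and Teboulle are known to converge linearly when the smooth part of the objective is strongly convex and the step size satisfies $s<1/L$. We remove strong convexity. If the objective is convex and grows quadratically, with modulus $\mu$, away from a unique minimizer, then for every $s\le 1/L$ the error is
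\[
O\Big(k^{-2}\exp\Big(-\frac{c\,\mu s\,k}{\sqrt{\log(e/(\mu s))}}\Big)\Big),
\]
where $c>0$ is an absolute constant. Quadratic growth is necessary for uniform linear convergence, and a matching lower bound shows that the logarithm cannot be removed. Thus, for $s=1/L$ and $\kappa=L/\mu$, the worst-case asymptotic cost of one digit of accuracy is $\Theta(\kappa\sqrt{\log\kappa})$ iterations. The logarithm comes from the steps that the monotonicity test rejects. Under strong convexity it disappears: we prove the bound $O(k^{-2}(1-\mu s)^k)$ for all $s\le 1/L$ and show that the factor $1-\mu s$ is optimal.
\end{abstract}

\section{Introduction}

Many estimation problems in machine learning and imaging take the form
\[
\min_x\ \Phi(x)=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is a convex regularizer. At large scale they are usually solved by first-order methods built on the proximal gradient map
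\[
P_s(y)=\mathop{\arg\min}_x\Big\{g(x)+\frac1{2s}\|x-y+s\nabla f(y)\|^2\Big\}.
\]
Adding momentum to this map gives \texttt{NAG} \citep{nesterov83} and \texttt{FISTA} \citep{bt09a}, whose objective values converge at the rate $O(k^{-2})$ but may oscillate. The monotone variant of \citet{bt09b} keeps a new point only if it is no worse than the current one. From $x_0=y_0$, it iterates
\begin{equation}\label{alg}
\left\{\begin{aligned}
z_k&=P_s(y_k),\\
x_{k+1}&=\begin{cases}z_k,&\text{if }\Phi(z_k)\le\Phi(x_k)\quad(\text{step $k$ is \emph{accepted}}),\\
x_k,&\text{if }\Phi(z_k)>\Phi(x_k)\quad(\text{step $k$ is \emph{rejected}}),\end{cases}\\
y_{k+1}&=x_{k+1}+\beta_k(x_{k+1}-x_k)+\gamma_k(z_k-x_{k+1}),
\end{aligned}\right.
\end{equation}
with the coefficients
\begin{equation}\label{coef}
\beta_k=\frac{k}{k+r+1},\qquad \gamma_k=\frac{k+r}{k+r+1},\qquad r\ge2.
\end{equation}
The scheme is called \MF{} in general and \MN{} when $g=0$.

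\citet{fushi} proved that, if $f$ is $\mu$-strongly convex and $0<s<1/L$, both methods satisfy
\begin{equation}\label{old}
\Phi(x_k)-\Phi(x^\star)=O\Big(k^{-2}\Big[1+(1-Ls)\frac{\mu s}{4}\Big]^{-k}\Big).
\end{equation}
This leaves out the usual step size $1/L$. It also leaves out the \texttt{Lasso} with fewer observations than unknowns, where $f$ is never strongly convex. What such a problem does satisfy, when its solution $x^\star$ is unique, is \emph{quadratic growth}:
\begin{equation}\label{qg}
\Phi(x)-\Phi(x^\star)\ge\frac\mu2\|x-x^\star\|^2\qquad\text{whenever }\Phi(x)\le\Phi(x_0).
\end{equation}
We therefore study the following question.
\begin{tcolorbox}
\begin{itemize}
\item Is quadratic growth enough for \MN{} and \MF{} to converge linearly, and what are their true rates with and without strong convexity?
\end{itemize}
\end{tcolorbox}

\subsection{Two key observations}

Both observations concern a stretch of rejected steps. During such a stretch $x_k$ stands still, while the momentum $y_k-x_k$ keeps changing.

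\subsubsection{Rejected steps dissipate energy with growing weights}

Take $s=1$ and consider the energy $\Phi(x_k)-\Phi(x^\star)+\frac12\|y_k-x_k\|^2$. Let $\xi_i$ be the subgradient of $\Phi$ produced by the $i$-th of $n$ consecutive rejected steps. We show that the stretch dissipates at least $\frac12\sum_i i\|\xi_i\|^2$. Up to terms that are controlled separately, it changes the momentum by at most
\begin{equation}\label{cs}
\sum_{i=1}^n\|\xi_i\|\le\sqrt{1+\log n}\,\Big(\sum_{i=1}^n i\|\xi_i\|^2\Big)^{1/2}.
\end{equation}
Monotonicity and \eqref{qg} confine the accepted points to a ball, so the momentum must keep turning. By \eqref{cs}, each turn costs energy. This gives linear convergence.

\subsubsection{Rejected steps can turn the momentum at little cost}

Inequality \eqref{cs} is tight when $\|\xi_i\|$ is proportional to $1/i$. With steps of about this size, the rejected points can travel around $x_k$ at a nearly constant distance. The momentum then turns through a fixed angle and loses only a fraction $O(1/\log n)$ of its energy. We construct one smooth convex function on which this happens repeatedly, and obtain a matching lower bound.

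\subsection{Overview of contributions}

\begin{itemize}
\item[(\textbf{I})] We prove global linear convergence of \MN{} and \MF{} under \eqref{qg}, for all $0<s\le1/L$ and with explicit constants (Theorem~\ref{thm:qg}). The linear rate holds for arbitrary coefficients $\beta_k,\gamma_k\in[0,1]$. Among problems with a unique minimizer, quadratic growth is also necessary for uniform linear convergence (Theorem~\ref{thm:converse}).

\item[(\textbf{II})] We show that the exponent $\mu s/\sqrt{\log(e/(\mu s))}$ in this result is optimal up to an absolute constant, already for \MN{} with $s=1/L$ and any $r\ge2$ (Theorem~\ref{thm:lower}).

\item[(\textbf{III})] In the strongly convex setting of \eqref{old}, we improve the contraction factor to $1-\mu s$, include $s=1/L$, and show that no smaller factor is possible (Theorems~\ref{thm:sc} and~\ref{thm:sclower}).
\end{itemize}

\begin{table}[htb]
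\centering\small
\begin{tabular}{lllll}
\toprule
&Assumption&Step size&Exponent $\rho$&Shown sharp\\
\midrule
\citet{fushi}&strong convexity&$s<1/L$&$(1-Ls)\mu s/4$&no\\
\citet{wp}&strong convexity&$s<1/L$&$\min\{1-Ls,\frac12\}\mu s$&no\\
Theorem~\ref{thm:sc}&strong convexity&$s\le1/L$&$\mu s$&yes\\
Theorem~\ref{thm:qg}&growth \eqref{qg}&$s\le1/L$&$c\mu s/\sqrt{\log(e/(\mu s))}$&up to $c$\\
\bottomrule
\end{tabular}
\caption{Bounds $O(k^{-2}e^{-\rho k})$ for \MF{}, to leading order in $\mu s$.}
\end{table}

\subsection{Related works and organization}

For strongly convex $f$, the linear convergence of \texttt{NAG} and \texttt{FISTA} without knowledge of $\mu$ is due to \citet{lsy} and \citet{bcl}. Recent extensions treat adaptive methods \citep{zy} and arbitrary constant momentum \citep{lw}. For the monotone methods, the best improvement of \eqref{old} that we know is by \citet{wp}. With Nesterov's original momentum sequence, they obtain the factor $(1+\rho)^{-1}$, where
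\[
\rho=\min\Big\{\frac{\mu s(1-Ls)}{1+\mu s(2+Ls)},\ \frac{\mu s}2\Big\}.
\]
This is about $\mu/(4L)$ at best and vanishes at $s=1/L$. By adding a correction term to the algorithm, they reach $\rho=\mu/(3L+5\mu)$. Theorem~\ref{thm:sc} gives a faster rate for the unmodified method.

Under quadratic growth or error bounds, the general results that we know for unrestarted \texttt{FISTA} are polynomial \citep{adr,adlr,lwl}. Linear rates are available with restarts \citep{fq}, with momentum bounded away from one \citep{wcp}, and locally for $\ell_1$-regularized problems \citep{tbz,jm}. These results do not cover \eqref{alg}, and we know of no earlier linear rate for it under \eqref{qg} alone. A factor $\sqrt{\log\kappa}$ also occurs in the path-length bounds of \citet{gbr} for gradient descent on quadratics.

Section~\ref{sec:pre} fixes the notation and the basic inequality. Section~\ref{sec:sc} treats strong convexity and supplies an estimate used later. Section~\ref{sec:qg} proves linear convergence under quadratic growth, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:end} discusses the remaining questions.

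\section{Preliminaries}\label{sec:pre}

We work in a real Hilbert space $\HH$, for instance $\mathbb R^d$. Let $\mathcal F_L^1(\HH)$ be the class of convex functions with $L$-Lipschitz gradient, and $\mathcal S^1_{\mu,L}(\HH)$ its $\mu$-strongly convex members. Throughout, $f\in\mathcal F^1_L(\HH)$, the function $g$ is proper, lower semicontinuous and convex, $x^\star$ minimizes $\Phi$, $\Phi(x_0)<\infty$, and $0<s\le1/L$.

The iterates are unchanged if we replace $(f,g,s)$ by $(sf,sg,1)$, add constants to $f$ and $g$, or move a linear term from $f$ to $g$. After a translation, we may therefore assume in all proofs that
\begin{equation}\label{norm}
s=1,\qquad L\le1,\qquad x^\star=0,\qquad f(0)=g(0)=0,\qquad\nabla f(0)=0.
\end{equation}
Then $f,g\ge0$, and the modulus $\mu$ becomes $m:=\mu s$. Theorems are stated in the original units, and lemmas under \eqref{norm}.

We use two standard facts \citep[Theorem 2.1.5]{nesterov18}. If $h\in\mathcal F^1_1(\HH)$, then $\frac12\|\cdot\|^2-h\in\mathcal F^1_1(\HH)$, and
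\begin{equation}\label{coco}
h(x)\ge h(y)+\ip{\nabla h(y)}{x-y}+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2.
\end{equation}
In particular, $A:=I-\nabla f$ is nonexpansive, and
\begin{equation}\label{gradbound}
\|\nabla f(x)\|^2\le2f(x)\le2\Phi(x).
\end{equation}
Put $d_k=z_k-x_k$. Let $\theta_k=\beta_k$ if step $k$ is accepted, and $\theta_k=\gamma_k$ otherwise. The last line of \eqref{alg} then reads
\begin{equation}\label{mom}
y_{k+1}-x_{k+1}=\theta_kd_k.
\end{equation}

The next lemma is the fundamental inequality of \citet{bt09a} with two remainder terms retained. Refinements of this type appear in \citet{zz}.

\begin{lemma}\label{lem:basic}
Let $z=P_1(y)$ and $\xi=A(y)-A(z)$. Then $\xi\in\partial\Phi(z)$, and for every $x$,
\begin{equation}\label{basic}
\Phi(z)+\tfrac12\|z-x\|^2+\tfrac12\|\xi\|^2+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le\Phi(x)+\tfrac12\|y-x\|^2.
\end{equation}
\end{lemma}

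\begin{proof}
The vector $b=A(y)-z$ lies in $\partial g(z)$, and $\xi=b+\nabla f(z)$. Applying \eqref{coco} to $\frac12\|\cdot\|^2-f$ gives
\[
f(z)\le f(y)+\ip{\nabla f(y)}{z-y}+\tfrac12\|z-y\|^2-\tfrac12\|\xi\|^2.
\]
Combine this with \eqref{coco} for $f$ and with $g(z)\le g(x)+\ip b{z-x}$. Since $b+\nabla f(y)=y-z$, we get
\[
\Phi(z)-\Phi(x)+\tfrac12\|\xi\|^2+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le\ip{y-z}{z-x}+\tfrac12\|y-z\|^2.
\]
The right-hand side equals $\frac12\|y-x\|^2-\frac12\|z-x\|^2$.
\end{proof}

\section{Lyapunov analysis under strong convexity}\label{sec:sc}

In this section the coefficients are \eqref{coef}, $f$ is $m$-strongly convex with $0\le m<1$, and $q=1-m$. The case $m=0$ will be used in Section~\ref{sec:qg}.

\subsection{The construction of a reweighted Lyapunov function}

We keep the Lyapunov function of \citet{bt09b}, but give its distance term the weight $q$. The following inequality explains this choice.

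\begin{lemma}\label{lem:sc}
If $z=P_1(y)$, $\Phi(x)<\infty$ and $\alpha\in[0,1]$, then
\[
\Phi(z)+\frac q2\|z-\alpha x\|^2\le q\Big[\alpha\Phi(x)+\frac q2\|y-\alpha x\|^2\Big].
\]
\end{lemma}

\begin{proof}
The function $\phi=f-\frac m2\|\cdot\|^2$ lies in $\mathcal F^1_q(\HH)$, and $\phi(0)=0$. Let $a=\nabla\phi(y)$ and $b=qy-z-a\in\partial g(z)$. By convexity, $\chi:=\ip ay-\phi(y)\ge0$. Convexity and the descent inequality for $\phi$ at the point $z/q$ give
\begin{align*}
\phi(z)&\le q\phi(z/q)\le\ip az-q\chi+\tfrac12\|qy-z\|^2,\\
\phi(x)&\ge\ip ax-\chi,\\
g(z)&\le g(q\alpha x)+\ip b{z-q\alpha x}\le q\alpha g(x)+\ip b{z-q\alpha x}.
\end{align*}
Writing $\Psi=\phi+g$ and dropping the term $-q(1-\alpha)\chi$, we obtain
\[
\Psi(z)-q\alpha\Psi(x)\le\ip{qy-z}{z-q\alpha x}+\tfrac12\|qy-z\|^2=\tfrac{q^2}2\|y-\alpha x\|^2-\tfrac12\|z-q\alpha x\|^2.
\]
Now substitute $\|z-q\alpha x\|^2=q\|z-\alpha x\|^2+m\|z\|^2-qm\alpha^2\|x\|^2$ and use $\alpha^2\le\alpha$.
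\end{proof}

Let $t_k=(k+r)/r$, $\alpha_k=1-1/t_k$ and $u_k=x_k+t_k(y_k-x_k)$. Since $t_{k+1}\beta_k=t_k-1$ and $t_{k+1}\gamma_k=t_k$, relation \eqref{mom} gives $u_{k+1}=x_k+t_kd_k$ for accepted and rejected steps alike. Thus
\begin{equation}\label{u}
y_k=\alpha_kx_k+(1-\alpha_k)u_k,\qquad z_k=\alpha_kx_k+(1-\alpha_k)u_{k+1}.
\end{equation}
The Lyapunov function is
\[
\mathcal E(k)=t_k(t_k-1)\Phi(x_k)+\frac q2\|u_k\|^2.
\]

\subsection{Linear convergence with the optimal factor}

\begin{theorem}\label{thm:sc}
Let $f\in\mathcal S^1_{\mu,L}(\HH)$ with $\mu\ge0$, and let $0<s\le1/L$. For all $k\ge1$, the iterates of \MN{} and \MF{} satisfy
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{r^2\|x_0-x^\star\|^2}{2s(k+r-1)^2}\,(1-\mu s)^{k+1}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
If $m=1$, then $f=\frac12\|\cdot\|^2$ and $x_1=0$. Otherwise, apply Lemma~\ref{lem:sc} to $(x_k,y_k,\alpha_k)$ and multiply by $t_k^2$. Using \eqref{u}, $\Phi(x_{k+1})\le\Phi(z_k)$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$, we find
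\[
\mathcal E(k+1)\le t_k^2\Phi(x_{k+1})+\frac q2\|u_{k+1}\|^2\le q\,\mathcal E(k).
\]
As $\mathcal E(0)=\frac q2\|x_0\|^2$, it follows that
\begin{equation}\label{scb}
\Phi(x_k)\le\frac{q^{k+1}\|x_0\|^2}{2t_{k-1}^2},\qquad\|u_k\|\le q^{k/2}\|x_0\|.
\end{equation}
The first inequality is the claim.
\end{proof}

The same proof gives \eqref{scb} for Nesterov's sequence, defined by $t_0=1$ and $t_{k+1}(t_{k+1}-1)=t_k^2$. We next show that the factor $1-\mu s$ is attained by a rotating trajectory. Planar spirals are also used for lower bounds with constant momentum by \citet{ps}.

\begin{theorem}\label{thm:sclower}
Let $0<\mu<L$, $0<s\le1/L$ and $r\ge2$. There exist $f\in\mathcal S^1_{\mu,L}(\mathbb R^2)$, $x_0$ and $c>0$ such that \MN{} satisfies $f(x_k)-f(x^\star)\ge c\,k^{-2r}(1-\mu s)^k$ for all $k\ge2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sclower}]
Choose distinct unit vectors $x_0,e$ and a number $b$ with
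$\alpha_2q^2+(1-\alpha_2)q<b<q\ip e{x_0}$. For small $\delta>0$, let
\[
f(x)=\frac m2\|x\|^2+\frac\delta2\big(\ip ex-b\big)_+^2.
\]
The first two steps are plain gradient steps, so $x_1\to qx_0$ and $x_2\to q^2x_0$ as $\delta\to0$. For small $\delta$,
\[
\det(x_1,x_2)=-\delta\big(\ip e{x_1}-b\big)\det(x_1,e)\ne0.
\]
For $k\ge2$, monotonicity gives $\|x_k\|\le\sqrt{2f(x_2)/m}=q^2+o(1)$, and \eqref{scb} gives $\|u_k\|\le q$. Hence $\|y_k\|<b$ by \eqref{u}, and $z_k=qy_k$.

Put $\omega_k=\det(x_k,y_k)$. By \eqref{mom}, $\omega_{k+1}=\theta_k\det(x_k,z_k)$. Therefore $\omega_2\neq0$ and $|\omega_{k+1}|\ge q\beta_k|\omega_k|$ for $k\ge2$, which yields $|\omega_k|\ge c'q^kk^{-(r+1)}$ for some $c'>0$. On the other hand, $|\omega_k|\le\|x_k\|\|u_k\|/t_k\le\|x_k\|q^{k/2}/t_k$. Thus $\|x_k\|\ge(c'/r)q^{k/2}k^{-r}$, and the claim follows.
\end{proof}

\section{Monotonicity and linear convergence under quadratic growth}\label{sec:qg}

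Now $f$ is only convex, and $\beta_k,\gamma_k\in[0,1]$ are arbitrary. In \eqref{qg} we take $m=\mu s\le1$, decreasing $\mu$ if necessary.

\subsection{Energy dissipation along rejected steps}

Define
\[
E_k=\Phi(x_k)+\tfrac12\|y_k-x_k\|^2,\qquad D_k=E_k-E_{k+1}.
\]
A closely related energy is used for \MF{} by \citet{bbw}. Let $\xi_k=A(y_k)-A(z_k)$ and $\eta_k=\nabla f(y_k)-\nabla f(x_k)$. Lemma~\ref{lem:basic} and \eqref{mom} give
\begin{equation}\label{diss}
D_k\ge\tfrac12\|\xi_k\|^2+\tfrac12\|\eta_k\|^2+\big[\Phi(z_k)-\Phi(x_{k+1})\big]+\tfrac12(1-\theta_k^2)\|d_k\|^2,
\end{equation}
where all four terms are nonnegative. They also give
\begin{equation}\label{level}
\Phi(z_k)+\tfrac12\|d_k\|^2\le E_k\le E_0=\Phi(x_0).
\end{equation}
So \eqref{qg} applies to every $z_k$, including the rejected ones. From $\Phi(z_k)\le\ip{\xi_k}{z_k}\le\|\xi_k\|\sqrt{2\Phi(z_k)/m}$ we get
\begin{equation}\label{pl}
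\|\xi_k\|^2\ge\frac m2\Phi(z_k)\ge\frac m2\Phi(x_{k+1}).
\end{equation}

\begin{lemma}\label{lem:run}
Assume \eqref{qg}. Let $a\le b$, and suppose that steps $a,\dots,b-1$ are rejected. With $n=b-a+1$ and $D=\sum_{k=a}^bD_k$,
\[
D\ge\frac{mn^2}{16}\Phi(x_{b+1}),\qquad \|\eta_a\|+\sum_{k=a}^b\|\xi_k\|\le\sqrt{2(3+\log n)D}.
\]
\end{lemma}

\begin{proof}
For $a<k<b$, the point $y_k$ lies on the segment $[x_a,z_{k-1}]$, and $\Phi(x_a)<\Phi(z_{k-1})$. Convexity and \eqref{basic} with $x=y=y_k$ give
\[
\Phi(z_k)+\tfrac12\|\xi_k\|^2\le\Phi(y_k)\le\Phi(z_{k-1}).
\]
For $a\le i<b$, sum this over $i<k<b$ and use $\Phi(z_{b-1})>\Phi(x_a)=\Phi(x_{i+1})$. The result is $\Phi(z_i)-\Phi(x_{i+1})\ge\frac12\sum_{i<k<b}\|\xi_k\|^2$. Inserting it into \eqref{diss} and summing, we obtain
\[
2D\ge\|\eta_a\|^2+\|\xi_b\|^2+\sum_{k=a}^{b-1}(k-a+1)\|\xi_k\|^2.
\]
The first claim follows from \eqref{pl}, monotonicity and $1+n(n-1)/2\ge n^2/4$. The second follows from the Cauchy--Schwarz inequality, since $2+\sum_{i=1}^{n-1}1/i\le3+\log n$.
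\end{proof}

The dissipation does not directly control the increments of $d_k$. It does control those of the corrected momentum
\[
\mathbf M_k=d_k-\nabla f(z_k)=A(z_k)-x_k,
\]
and this is what allows the step size $s=1/L$.

\begin{lemma}\label{lem:mom}
For $k\ge1$,
\[
\|\mathbf M_k-\mathbf M_{k-1}\|\le\|\xi_k\|+(1-\theta_{k-1})\|d_{k-1}\|+\begin{cases}\|\eta_k\|,&\text{if step $k-1$ is accepted},\\0,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
We have $A(z_k)=A(y_k)-\xi_k$. If step $k-1$ is accepted, then $x_k=z_{k-1}$, and
\[
\mathbf M_k=\theta_{k-1}d_{k-1}-\nabla f(z_{k-1})-\eta_k-\xi_k=\mathbf M_{k-1}-(1-\theta_{k-1})d_{k-1}-\eta_k-\xi_k.
\]
Otherwise $x_k=x_{k-1}$, and $\mathbf M_k-\mathbf M_{k-1}=A(y_k)-A(z_{k-1})-\xi_k$. Here $z_{k-1}-y_k=(1-\theta_{k-1})d_{k-1}$, and $A$ is nonexpansive.
\end{proof}

\subsection{Linear convergence of M-NAG and M-FISTA}

\begin{theorem}\label{thm:qg}
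Let $f\in\mathcal F^1_L(\HH)$ and $0<s\le1/L$, and assume \eqref{qg} with $0<\mu s\le1$. Put
\[
\rho=\frac{\mu s}{800\sqrt{4+\log(1/(\mu s))}}.
\]
For arbitrary $\beta_k,\gamma_k\in[0,1]$, the iterates of \eqref{alg} satisfy
\begin{equation}\label{main1}
\Phi(x_k)-\Phi(x^\star)\le2e^{-\rho k}\big(\Phi(x_0)-\Phi(x^\star)\big),\qquad k\ge0.
\end{equation}
With the coefficients \eqref{coef}, they also satisfy
\begin{equation}\label{main2}
\Phi(x_k)-\Phi(x^\star)\le\frac{11r^2\|x_0-x^\star\|^2}{s(k+r)^2}\,e^{-\rho k/2},\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:qg}]
Let $\Lambda=4+\log(1/m)$ and $N=\lceil15\sqrt\Lambda/m\rceil$. We claim that
\begin{equation}\label{window}
E_{j+N}\le0.98\,E_j\qquad\text{for all }j\ge0.
\end{equation}
Suppose that this fails for some $j$. Put $v=\sqrt{2E_j}>0$ and $W=\{j,\dots,j+N-1\}$, so that $\sum_{k\in W}D_k<v^2/100$. We count the steps in $W$ according to the nonincreasing quantity $\phi_k=\Phi(x_{k+1})$.

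\medskip\noindent\textbf{(1) High values.}
If $\phi_k>v^2/200$, then $D_k\ge mv^2/800$ by \eqref{diss} and \eqref{pl}. There are at most $8/m$ such steps.

Let $W'$ be the set of remaining steps. For $k\in W'$ we have $\|d_k\|^2\ge2E_{k+1}-2\phi_k\ge0.97v^2$. Moreover, $(1-\theta_k)\|d_k\|\le2D_k/\|d_k\|$ by \eqref{diss}. Together with \eqref{gradbound}, this gives
\begin{equation}\label{wprime}
\|d_k\|\ge0.98v,\quad\|\nabla f(x_{k+1})\|\le\frac v{10}\quad(k\in W'),\qquad\sum_{k\in W'}(1-\theta_k)\|d_k\|\le\frac v{40}.
\end{equation}

\medskip\noindent\textbf{(2) Low values.}
Consider the steps $k\in W'$ with $\phi_k\le mv^2/32$. For each of them except possibly the first, \eqref{qg} gives $\|x_k\|\le v/4$. Then $\|z_k\|\ge0.73v$, and
\[
D_k\ge\Phi(z_k)-\phi_k\ge\frac m2(0.73v)^2-\frac{mv^2}{32}\ge\frac{mv^2}5.
\]
There are at most $1+1/(20m)\le2/m$ such steps.

\medskip\noindent\textbf{(3) Intermediate values.}
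The other steps fall into the intervals
\[
W_R=\Big\{k\in W':\ \frac{mv^2R^2}{32}<\phi_k\le\frac{mv^2R^2}8\Big\},\qquad R=1,2,4,\dots
\]
On $W_R$ we have $\|x_{k+1}\|\le Rv/2$. Write $\sum_{k\in W_R}D_k=\delta_Rv^2$, so that $\sum_R\delta_R\le1/100$. Cut $W_R$ after each accepted step, and let $n_1,\dots,n_B$ be the lengths of the resulting pieces. Lemma~\ref{lem:run} applies to each piece and gives
\begin{equation}\label{lengths}
\sum_{i=1}^Bn_i^2\le\frac{512\,\delta_R}{m^2R^2}.
\end{equation}
In particular $n_i\le e/m$, so $3+\log n_i\le\Lambda$.

To bound $B$, let $J=2R$ and take successive accepted steps $b_0<\dots<b_J$ in $W_R$. Put $\Delta=\sum_{b_0<k\le b_J}D_k$. Sum Lemma~\ref{lem:mom} over these steps, apply Lemma~\ref{lem:run} to each of the $J$ pieces, and use \eqref{wprime}. For $1\le i\le J$, this gives
\[
\|d_{b_i}-d_{b_0}\|\le\|\mathbf M_{b_i}-\mathbf M_{b_0}\|+\frac v5\le\sqrt{2\Lambda J\Delta}+\frac v{40}+\frac v5.
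\]
The average of $d_{b_1},\dots,d_{b_J}$ is $(z_{b_J}-z_{b_0})/J$, whose norm is at most $v/2$. Consequently,
\[
0.98v\le\|d_{b_0}\|\le0.725v+\sqrt{2\Lambda J\Delta},\qquad\text{so}\qquad\Delta\ge\frac{v^2}{64\Lambda R}.
\]
Thus $W_R$ contains at most $64\Lambda R\delta_R$ disjoint groups of $J$ pieces of this kind. Besides the complete groups there are the first piece, the last piece and fewer than $J$ others. Hence $B\le3R+128\Lambda R^2\delta_R$. By \eqref{lengths} and the Cauchy--Schwarz inequality,
\[
|W_R|\le\frac1m\sqrt{512\,\delta_R\Big(\frac3R+128\Lambda\delta_R\Big)}\le\frac1m\Big(\frac4{\sqrt R}+256\sqrt\Lambda\,\delta_R\Big).
\]
Summing over $R$ gives at most $(14+2.56\sqrt\Lambda)/m$ steps.

\medskip
Adding the three counts and using $\sqrt\Lambda\ge2$, we find $N\le(24+2.56\sqrt\Lambda)/m<15\sqrt\Lambda/m$. This contradiction proves \eqref{window}. Since $N\le16\sqrt\Lambda/m$ and $0.98\le e^{-1/50}$,
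\begin{equation}\label{decay}
E_k\le1.03\,e^{-\rho(k-j)}E_j\qquad(k\ge j).
\end{equation}
Taking $j=0$ proves \eqref{main1}.

For the coefficients \eqref{coef}, use \eqref{scb} with $q=1$. It gives $\|u_j\|\le\|x_0\|$, and then $\|x_j\|\le\|x_0\|$ by \eqref{u} and induction. Since $y_j-x_j=(u_j-x_j)/t_j$, we get $E_j\le5\|x_0\|^2/(2t_{j-1}^2)$ for $j\ge1$. Choose $j=\lceil k/2\rceil$, for which $t_{j-1}\ge(k+r)/(2r)$ and $k-j\ge(k-1)/2$. Then \eqref{decay} gives \eqref{main2}.
\end{proof}

The \texttt{Lasso} objective grows quadratically away from its solution set on every sublevel set \citep{bnps}. So \MF{} converges linearly, from any starting point, on every \texttt{Lasso} problem with a unique solution. No further rank or strict complementarity assumption is needed.

The growth assumption cannot be weakened if a bound like \eqref{main1} is to hold. The argument below follows the one for the gradient method in \citet{nng}.

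\begin{theorem}\label{thm:converse}
Let $x^\star$ be the unique minimizer of $\Phi$, and let $X$ be a sublevel set. Suppose that, for some $N$, the iterates of \eqref{alg} satisfy $\Phi(x_N)-\Phi(x^\star)\le\frac14(\Phi(x_0)-\Phi(x^\star))$ for all $x_0\in X$. Then $\Phi$ has quadratic growth on $X$ with $\mu=1/(4sN^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Inequality \eqref{level} does not use \eqref{qg}, and it gives $\|x_N-x_0\|\le N\sqrt{2\Phi(x_0)}$. Restart the method at $x_N\in X$ and repeat. The bound on the displacement halves each time, so the restart points converge. By lower semicontinuity their limit is $x^\star=0$. Hence $\|x_0\|\le2N\sqrt{2\Phi(x_0)}$.
\end{proof}

\section{Optimality of the rate under quadratic growth}\label{sec:lower}

We first prescribe a trajectory, and then build a function that produces it by convex interpolation, as in \citet{thg}. Following a given curve at rapidly decreasing speed is related to the realization of self-contracted curves as convex gradient flows \citep{dl}.

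In this section $m$ is small, and $o(\cdot)$ and $O(\cdot)$ refer to $m\to0$, with absolute constants. Put
\[
K=\Big\lfloor\frac1{20}\log\frac1m\Big\rfloor,\qquad\varepsilon=K^{-1/2},\qquad\lambda=1-\frac{20}K.
\]

\subsection{The construction of a slow trajectory}

Let $\HH_0$ have the orthonormal basis $\{e_j,w_j\}_{j\in\mathbb Z}$. Define the linear map $U$ by $Ue_j=\lambda e_{j+1}$ and $Uw_j=\lambda w_{j+1}$, and set
\[
a_j=\lambda^je_j,\qquad\nu=e_1+(1-3\varepsilon)(e_0+e_2),\qquad b_j=U^{j-1}(a_1+\varepsilon\nu).
\]
The $a_j$ will be the accepted points.

\medskip\noindent\textbf{(1) Construction of the path.}
We join $Q_0=2a_0-a_{-1}$ to $Q_{2K}=b_1+\varepsilon w_0$ at a nearly constant distance from $a_0$, and then go straight to $Q_{2K+1}=a_1$. Let $u^-$ and $u^+$ be the unit vectors along $a_0-a_{-1}$ and $b_1-a_0$, so that $\ip{u^-}{u^+}=-\frac12+o(1)$. Define
\[
\Gamma(\sigma)=\begin{cases}\sin\sigma\,w_0+\cos\sigma\,u^-,&0\le\sigma\le\pi/2,\\ \sin\sigma\,w_0-\cos\sigma\,u^+,&\pi/2\le\sigma\le\pi.\end{cases}
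\]
The points $Q_0$ and $Q_{2K}$ have the form
\begin{equation}\label{Q}
Q_i=a_0+R_i\Gamma(\sigma_i),
\end{equation}
with $\sigma_0=0$, $\sigma_{2K}=\pi-(2^{-1/2}+o(1))\varepsilon$, $R_0^2=1+\lambda^{-2}$ and
\[
R_{2K}^2=\lambda^2R_0^2+2\varepsilon(\lambda-1+3\varepsilon)+\varepsilon^2(\|\nu\|^2+1)=R_0^2-\frac{70+o(1)}K.
\]
Define the intermediate vertices by \eqref{Q}, taking the $R_i^2$ equally spaced and letting the $\sigma_i$ divide each of $[0,\pi/2]$ and $[\pi/2,\sigma_{2K}]$ into $K$ equal parts.

Call $[Q_{i-1},Q_i]$ edge $i$, and let $N_i$ be the unit vector along $Q_{i-1}-Q_i$. For $i\le2K$ we have $R_{i-1}-R_i=O(K^{-2})$. Hence edge $i$ has length $(\pi/\sqrt2+o(1))/K\in(2/K,3/K)$, and
\begin{equation}\label{N}
N_i=-\Gamma'(\sigma_i)+O(1/K),
\end{equation}
where $\Gamma'$ is the left derivative. The last edge has direction $\nu+w_0$ and length $(2+o(1))\varepsilon$.

\medskip\noindent\textbf{(2) Construction of the steps.}
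Cut edge $i\le2K$ into $20^i$ steps, with lengths between $2\cdot20^{-i}/K$ and $3\cdot20^{-i}/K$. Cut the last edge into steps with lengths in $[h,2h]$, and prolong it beyond $a_1$ by one more such step. We use two versions:
\[
h=20m\quad(\text{slow}),\qquad h=m^{1/2}K^{-3/8}\quad(\text{fast}).
\]
Since $20^{2K}\le m^{-0.3}$, the steps of the last edge are much shorter than all others. We may therefore choose the lengths to be strictly decreasing along the whole path. Fix $\tau\in(0,1]$ such that, in both versions, each length exceeds $1+\tau$ times the next.

For $j\in\mathbb Z$, \emph{block $j$} is the image under $U^j$ of the slow version if $j$ is even, and of the fast version if $j$ is odd. Denote its points by
\[
\zeta_{j,0}=2a_j-a_{j-1},\quad\zeta_{j,1},\ \dots,\quad\zeta_{j,n_j}=a_{j+1},\quad\zeta_{j,n_j+1}.
\]
Those with second index at least one are called \emph{nodes}. Block $j$ lies in $X_j=\operatorname{span}\{e_{j-1},\dots,e_{j+2},w_j\}$, and $X_j\perp X_{j'}$ when $|j-j'|\ge4$.

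\medskip\noindent\textbf{(3) Construction of the values.}
Let $v_j=8m\lambda^{4\lfloor j/2\rfloor}$. Attach to the nodes the slopes $G_{j,p}=\zeta_{j,p-1}-\zeta_{j,p}$, the values
\[
c_{j,n_j+1}=v_{j+1}-\tfrac12\|G_{j,n_j+1}\|^2,\qquad c_{j,p-1}=c_{j,p}+(1+\tau)\|G_{j,p}\|^2,
\]
and the affine functions $\ell_{j,p}(x)=c_{j,p}+\ip{G_{j,p}}{x-\zeta_{j,p}}$.

\begin{lemma}\label{lem:interp}
For all sufficiently small $m$, the following hold at every node $\zeta_{j,p}$.
\begin{itemize}
\item[(i)] $c_{j,p}>m\|\zeta_{j,p}\|^2$.
\item[(ii)] If $p\le n_j$, then $\ell_{j,p}(\zeta_{j,p-1})-\frac12\|G_{j,p}\|^2>v_j$.
\item[(iii)] $\ell_{j,p}(0)<0$, and $\ell_{j,p}(\zeta_{j',p'})<c_{j',p'}$ at every other node.
\end{itemize}
\end{lemma}

\begin{proof}
After applying $U^{-j}$, dividing the values by $\lambda^{2j}$ and relabeling, we may assume that the block has index $0$ and is of either version. We drop this index and write $h_p=\|G_p\|$. Now $v_j=8m+O(m/K)$ for $|j|\le4$. The last two values of each block with $|j|\le3$ are $8m+O(mK^{-3/4})$.

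Since $\|\zeta_p\|\le1+\sqrt2+o(1)$, we have $m\|\zeta_p\|^2<6m$, which proves (i). In particular, all values are positive. The left-hand side of (ii) equals $c_p+\frac12h_p^2>v_1+h^2$. In the slow version $v_1=v_0$, and in the fast version $h^2\gg m/K$. This proves (ii). We prove (iii) in three parts.

\smallskip\noindent\emph{Earlier and nearby nodes of the same block.}
Going backward along a step of length $h'\ge h_p$ raises the value by $(1+\tau)h'^2$, and raises $\ell_p$ by at most $h_ph'$. So (iii) holds at all earlier nodes. Going forward along a later step of the same edge, of length $h'$, lowers $\ell_p$ by $h_ph'>(1+\tau)h'^2$. So (iii) holds at the later nodes of that edge.

By \eqref{N}, $\ip{N_i}{N_{i+1}}$ equals $\frac12+o(1)$ for $i\in\{K,2K\}$ and $1+o(1)$ otherwise. A step of the next edge has length $h'\le\frac3{40}h_p$, and it lowers $\ell_p$ by at least $h_ph'/3>(1+\tau)h'^2$. So (iii) holds on the next edge too.

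\smallskip\noindent\emph{The remaining nodes, when step $p$ lies on an edge $i\le2K$.}
The number $\ell_p(Q_i)$ is at most the value at $Q_i$, and therefore
\[
\ell_p(Q_i)\le2\sum_{i'>i}\frac{9\cdot20^{-i'}}{K^2}+O(\sqrt m)=\frac{18}{19}\cdot\frac{20^{-i}}{K^2}+O(\sqrt m)<\frac{h_p}{2K}.
\]
Hence $\ell_p(x)<0$ whenever
\begin{equation}\label{gap}
\ip{N_i}{Q_i-x}\ge\frac1{2K}.
\end{equation}
By convexity, it suffices to verify \eqref{gap} at the later vertices, at the extra node, at the origin and on all other blocks.

Let $i<i'\le2K$ and $t=\sigma_{i'}-\sigma_i$, so that $3/(2K)\le t\le\pi-\varepsilon/2$. The product $\ip{\Gamma'(\sigma_i)}{\Gamma(\sigma_{i'})}$ equals $\sin t$ unless $i\le K<i'$. In that case it equals
\[
\cos\sigma_i\sin\sigma_{i'}+\big(\tfrac12+o(1)\big)\sin\sigma_i\,|\cos\sigma_{i'}|\ge\big(\tfrac12+o(1)\big)\sin t.
\]
As $\|Q_i-Q_{i'}\|=O(t)$ and $R_{i'}=\sqrt2+o(1)$, \eqref{N} gives
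\[
\ip{N_i}{Q_i-Q_{i'}}\ge\tfrac23\sin t-O(t/K)\ge\tfrac12\sin t\ge\frac1{2K}.
\]

For the other points, we start from
\begin{equation}\label{slack}
\ip{N_i}{Q_i-a_0}=\frac{R_{i-1}^2-R_i^2-\|Q_{i-1}-Q_i\|^2}{2\|Q_{i-1}-Q_i\|}\ge\frac4K.
\end{equation}
The coordinate $R_i|\cos\sigma_i|$ decreases along the first $K$ edges. It increases along the next $K$, because $\sin\sigma\ge\varepsilon/2\gg1/K$ there. This has two consequences. First, apart from its $w_0$-component, $N_i$ equals $\alpha u^-$ or $-\alpha u^+$ with $\alpha\in[0,1]$. Second, the projection of block $j$ onto the span of the $e$'s lies in the convex hull of $2a_j-a_{j-1}$, $a_j$, $b_{j+1}$ and $a_{j+1}$, except for the extra step, whose length is $O(\lambda^j\sqrt m)$.

We evaluate
\[
F^-(x)=\ip{a_0-a_{-1}}{x-a_0},\qquad F^+(x)=\ip{a_0-b_1}{x-a_0}
\]
at the origin and at these four points for each $j\ne0$. Both vanish at $a_0$, and
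\[
F^-(b_0)=\frac{3+o(1)}K,\qquad F^+(b_0)=\frac{1+o(1)}K,\qquad F^+(2a_2-a_1)=\lambda^2-1+\frac{3+o(1)}K<0.
\]
All other evaluations are at most $-1+o(1)$. This follows by setting $\lambda=1$ and $\varepsilon=0$ for $|j|\le3$, and by orthogonality for $|j|\ge4$. Since $\|a_0-a_{-1}\|$ and $\|a_0-b_1\|$ are $\sqrt2+o(1)$, we conclude that $\ip{N_i}{x-a_0}\le3/K$ at the origin, at $a_1$ and on every block $j\neq0$. With \eqref{slack}, this gives $\ip{N_i}{Q_i-x}\ge1/K$ at these points. The extra node of block $0$ is within $O(\sqrt m)$ of $a_1$, so it also satisfies \eqref{gap}.

\smallskip\noindent\emph{The remaining nodes, when step $p$ lies on the prolonged last edge.}
Here $G_p=h_p(\nu+w_0)/(2+o(1))$ with $h_p\ge20m$, and $\ell_p(a_1)\le8m+O(mK^{-3/4})$ by the first part. Let $x$ lie on the closed, prolonged last edge of a block $j\ne0$. If $j=\pm1$, then
\[
\ip\nu{a_1-x}\ge3\varepsilon-2\varepsilon-o(\varepsilon),
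\]
so $\ell_p(x)\le8m-9m\varepsilon$, which is below all values of block $j$. For the other $j$, and for $x=0$, we have $\ip\nu{a_1-x}\ge1-o(1)$, so $\ell_p(x)<0$.

It remains to treat the first $2K$ edges of the other blocks. For $|j|\le3$ their steps are longer than $h_p$, so the inequality propagates backward from $U^jQ_{2K}$ as in the first part. For $|j|\ge4$, orthogonality gives $\ell_p=\ell_p(0)<0$ on the whole block.
\end{proof}

\subsection{A matching lower bound for M-NAG}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,m_0>0$ with the following property. Let $r\ge2$, $s=1/L$ and $0<\mu s\le m_0$. On a separable Hilbert space $\HH$ there exist $f\in\mathcal F^1_L(\HH)$, a point $x_0$ and a number $c>0$ such that $f(0)=0$, $f(x)\ge\frac\mu2\|x\|^2$ for all $x$, and \MN{} with the coefficients \eqref{coef} satisfies
\[
f(x_k)\ge c\,\exp\Big(-\frac{C\mu s\,k}{\sqrt{\log(1/(\mu s))}}\Big)\qquad\text{for all }k\ge0.
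\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=s=1$ and $\HH=\HH_0\oplus\ell^2$. The blocks were designed for $\beta_k=\gamma_k=1$. We enter them at a late step $k_0$, when \eqref{coef} is close to this limit, and then supply the first $k_0$ steps.

\medskip\noindent\textbf{(1) The steps $k\ge k_0$.}
Let $e',e''$ be orthonormal vectors in $\HH_0^\perp$, let $\delta>0$, and put
\[
x_{k_0-1}=a_{-1}+\delta e',\qquad x_{k_0}=a_0+\delta e''.
\]
Declare all steps before $k_0$ accepted. From $k_0$ on, let $z_k$ run through $\zeta_{j,1},\dots,\zeta_{j,n_j}$ for $j=0,1,2,\dots$, and declare only the points $\zeta_{j,n_j}=a_{j+1}$ accepted. With these decisions, \eqref{mom} determines $y_k$.

Replace the slope at each node $z_k$ by $y_k-z_k$, keeping its value. In block $j$, the slope changes by a vector in $X_j$ of norm $O(r\lambda^j/k_0)$. For $j\le1$, it may also change by a vector in $\HH_0^\perp$ of norm $O(\delta)$. Each modified affine function still takes its value at the origin on all blocks at distance four or more. The original data are invariant under $U^2$, with values multiplied by $\lambda^4$. Thus Lemma~\ref{lem:interp} reduces to finitely many strict inequalities, and it remains true when $k_0$ is large and $\delta$ is small. We can also ensure that (ii) holds in block $0$ with $v_0+\delta^2$ in place of $v_0$, and that $v_0+\delta^2<v_{-1}$.

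We retain the nodes $z_k$, $k\ge k_0$, and the extra nodes $\zeta_{j,n_j+1}$, $j\ge-2$, together with their affine functions. These nodes, their values and their slopes form bounded sets.

\medskip\noindent\textbf{(2) The steps $k<k_0$.}
We work backward. Let $V_k$ be the span of $\HH_0$ and $x_{k+1},\dots,x_{k_0}$. We maintain the property $x_k\notin V_k$, which holds for $k=k_0$ and $k=k_0-1$.

For $k=k_0-1,\dots,2$, give the new node $z_k=x_{k+1}$ a value $c_k$ that exceeds $m\|z_k\|^2$ and the values at $z_k$ of all affine functions chosen so far. Choose $G_k\perp V_{k+1}$ with $\ip{G_k}{x_{k+1}}=c_k$, and attach to this node the function $\ip{G_k}{\cdot}$. It vanishes at the origin and at all nodes chosen before. Define $x_{k-1}$ by
\[
x_k+\beta_{k-1}(x_k-x_{k-1})-G_k=x_{k+1}.
\]
By adding to $G_k$ a large vector orthogonal to $V_{k-1}$, we ensure that $\operatorname{dist}(x_{k-1},V_{k-1})\ge\|x_k\|/\sqrt m$.

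Since $\beta_0=0$, the slope at $z_1=x_2$ is forced to be $G_1=x_1-x_2$. Choose $c_1$ as above, and let $\bar x\ne0$ be the component of $x_2$ orthogonal to $V_2$. Replace $G_2$ by $G_2-T\bar x$ with $T>0$, and recompute $x_1$. This preserves all the preceding requirements and adds $T\bar x/\beta_1$ to $G_1$. On $V_2$, it lowers the function $c_1+\ip{G_1}{\cdot-x_2}$ by $T\|\bar x\|^2/\beta_1$. For large $T$, this function is therefore negative at the origin and at all nodes chosen before. Finally, choose $c_0$ and $G_0$ at $z_0=x_1$ as in the general step, and put $x_0=x_1+G_0$, again with $\|x_0\|\ge\|x_1\|/\sqrt m$.

\medskip\noindent\textbf{(3) The objective function.}
Let $\psi$ be the supremum of $m\|\cdot\|^2$ and all the affine functions from (1) and (2). It is convex and continuous, and $\psi(0)=0$. Each affine function touches $\psi$ at its own node, so its slope is a subgradient there. Let
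\[
f(y)=\min_x\big\{\psi(x)+\tfrac12\|x-y\|^2\big\}
\]
be the Moreau envelope of $\psi$. Then $f\in\mathcal F^1_1(\HH)$, the minimum is attained at $y-\nabla f(y)$, and
\[
\frac m2\|y\|^2\le\frac m{1+2m}\|y\|^2\le f(y)\le\frac12\|y\|^2.
\]
Since $y_k-z_k\in\partial\psi(z_k)$, we have $z_k=y_k-\nabla f(y_k)$ for every $k\ge0$.

We now check that the monotonicity test makes the declared decisions. For $k\le k_0-2$,
\[
f(x_k)\ge\tfrac m2\|x_k\|^2\ge\tfrac12\|x_{k+1}\|^2\ge f(x_{k+1}).
\]
For $j\ge-1$, the minimum defining $f(a_j)$ is attained at the extra node of block $j-1$. Hence $f(a_j)=v_j$ and $\nabla f(a_j)\in\HH_0$. Convexity and smoothness then give
\[
v_0\le f(x_{k_0})\le v_0+\delta^2<v_{-1}\le f(x_{k_0-1}).
\]
So all steps before $k_0$ are accepted. For $j\ge0$ and $2\le p\le n_j$, the inequality $\psi\ge\ell_{j,p}$ implies
\[
f(\zeta_{j,p-1})\ge\ell_{j,p}(\zeta_{j,p-1})-\tfrac12\|G_{j,p}\|^2,
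\]
with the modified slopes. By (ii), the right-hand side exceeds $v_j$, and it exceeds $v_0+\delta^2$ when $j=0$. So these points are rejected. The point $a_{j+1}$ is accepted because $v_{j+1}\le v_j$. The prescribed sequence is therefore the trajectory of \MN{} from $x_0$.

\medskip\noindent\textbf{(4) The rate.}
Each slow block takes at least $\varepsilon/(21m)$ steps. If step $k$ belongs to block $j$, then $\lfloor j/2\rfloor\le21mk/\varepsilon$. Since $\lambda^4\ge e^{-81/K}$ for small $m$,
\[
f(x_k)\ge v_j\ge8m\exp\Big(-\frac{1701\,mk}{\sqrt K}\Big).
\]
For $k<k_0$ the same final bound follows from $f(x_k)\ge v_0$. The definition of $K$ completes the proof.
\end{proof}

For any $N$, restricting $f$ to the span of $\{x_k,y_k,z_k:k\le N\}$ preserves the first $N$ iterations, the smoothness and the growth condition. Hence no bound that holds in every $\mathbb R^d$, with constants independent of $d$, can improve the exponent of Theorem~\ref{thm:qg} at $s=1/L$ by more than a constant factor.

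\section{Conclusion and future work}\label{sec:end}

For convex problems with a unique minimizer, \MN{} and \MF{} converge linearly, uniformly on a sublevel set, exactly when the objective grows quadratically there. At $s=1/L$, the worst-case asymptotic number of iterations per digit is of order $\kappa\sqrt{\log\kappa}$. When $f$ is strongly convex it is of order $\kappa$, and the exact contraction factor is $1-1/\kappa$.

Several questions are not settled here. We have not optimized the absolute constants in Theorems~\ref{thm:qg} and~\ref{thm:lower}, and they are far apart. The lower bound uses new directions in every block, so the logarithm may disappear in fixed dimension. Finally, the proof of Theorem~\ref{thm:qg} needs the sublevel sets to shrink to a point. When there are several minimizers, momentum can persist along the solution set, and a different analysis is required.

\end{document}
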